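# Logarithmic Interception Laws for Cooperative Aerial Defense Against a Pursuer That Cannot Sense the Defender

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how well an evader can be protected by a defender that is slower than the attacking pursuer and may have arbitrarily little acceleration. The pursuer may use any guidance law but cannot sense the defender. We assume nonlinear lag-free kinematics, exact measurements, a defender faster than the evader, a long initial range, and a small fixed capture radius for the pursuer. Let $A_P>A_E$ and $A_D$ be the acceleration bounds of the pursuer, evader and defender, and let $\ell$ be the defender's kill radius. In the plane, the best guaranteed success probability has exact order $(\log 1/\ell)^{-\lfloor\chi\rfloor}$ as $\ell\to0$, where $\chi=(A_P-A_E)\sqrt{1-v_D^2/v_P^2}/(2A_D)$, provided that $\chi$ is not an integer. In three dimensions the probability again lies between two powers of the logarithm, but the exponents grow quadratically in $1/A_D$. For all but countably many $A_D$, these two powers coincide when the defender is sufficiently slow. In contrast, a less agile defender that must intercept at a prescribed instant succeeds with probability at most a power of $\ell$.

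## I. Introduction

An aircraft under attack can release a defender to destroy the incoming pursuer. A defender that is cheap enough to be carried in numbers is likely to be slower and less agile than the threat, and to need an almost direct hit. The pursuer's guidance law is usually unknown. A basic question is how much protection such a defender can guarantee.

Cooperative guidance reduces the defender's effort when the pursuer's law is known [1] or can be identified within a finite family [2]. The work in [3] removed the need for this knowledge. There, the evader nulls its line-of-sight rate as a bait, and the defender intercepts with a prescribed time margin. That design presumes sufficient control authority, and its simulations give the defender as much acceleration as the pursuer. Games against a fully informed pursuer were treated with linearized dynamics in [4], with simple motion in [5], and numerically with a slower guard in [6].

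None of the pursuer laws simulated in [3] senses the defender. The closest earlier work on such pursuers is that of Lipman, Shinar, and Oshman [7]. They formulated a game in mixed strategies and showed that a guidance bias and a random launch range give an otherwise inadequate interceptor a nonzero chance of success. Both ideas are used here. Later studies address the maximization of kill probability [8] and stochastic evasion from linear guidance laws [9]. To our knowledge, the best probability that can be guaranteed against all maneuvers has not been determined as a function of the kill radius.

In this paper, we show that this probability decays at most like a power of $\log(1/\ell)$, however weak the defender is, in the setting described in the abstract. We find the exact power in the plane, apart from critical parameter values. In space we find it for slow defenders, again apart from critical values, and it obeys a different law. In these cases the same power gives the number of defenders needed for any fixed confidence.

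In the proposed strategy, the evader forces the pursuer to spend acceleration, and the defender keeps its interception time secret. The key fact is that a bounded maneuver can be very surprising at only a few time scales before a well-chosen instant. This is related in spirit to selective prediction [10], [11], and its proof uses the classical rising-sun argument. The matching attack superposes random maneuvers with heavy-tailed durations.

## II. Problem Formulation

A pursuer, an evader and a defender move in $\mathbb R^2$ (the planar case) or $\mathbb R^3$ (the spatial case). Their positions satisfy
$$
|\dot P|=v_P,\ |\ddot P|\le A_P,\qquad |\dot E|=v_E,\ |\ddot E|\le A_E,\qquad |\dot D|\le v_D,\ |\ddot D|\le A_D, \tag{1}
$$
where $0<v_E<v_D<v_P$, $0\le A_E<A_P$ and $A_D>0$. As in [3], the pursuer and the evader are constant-speed vehicles. The defender may accelerate in any direction. We put
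$$g=\sqrt{1-v_D^2/v_P^2}.$$

The initial states are given, except that the pursuer chooses its heading. Each side draws a private random seed. The pursuer's path is any measurable, nonanticipative function of its seed and the evader's path. The paths of the evader and the defender are such functions of the team's seed and the pursuer's path. To make the closed loop well defined, the evader uses a time grid of its choice and fixes its motion in each step at the start of that step.

The mission fails if $|P-E|\le R$ at some time $t_f\le H$, while $|P-D|>\ell$ on $[0,t_f)$. Otherwise it succeeds. Here $R>0$ is the pursuer's capture radius and $H<\infty$ is its endurance.

**Problem.** Let $p(\ell)$ be the supremum over team strategies of the infimum over pursuer laws of the success probability. Determine the order of $p(\ell)$ as $\ell\to0$.

Lateral accelerations are represented in $\mathbb K=\mathbb R$ in the planar case and in $\mathbb K=\mathbb C$ in the spatial case. We write $\langle w\rangle_I$ for the mean of $w$ over an interval $I$. For $s=T-a>0$, let
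$$
\Theta_w(a,T)=\frac2{s^2}\int_a^T(T-t)w(t)\,dt=\frac2{s^2}\int_a^T\!\!\int_a^t w(t')\,dt'\,dt .
$$
If $\ddot y=w$, then
$$
y(T)=y(a)+s\dot y(a)+\tfrac12s^2\Theta_w(a,T),\qquad |\partial_T\Theta_w|\le 4\|w\|_\infty/s. \tag{2}
$$

**Definition 1.** For $0\le c\le c'$, let $\Gamma(c,c')$ be the maximum of $|\Theta_W(0,1)-c|$ over all $W:[0,1]\to\mathbb K$ with $|W|\le c'$ and $\operatorname{Re}\int_0^1W\ge c$. A *chain of length $k$* is a sequence $A_E\le c_0<\dots<c_k\le A_P$. For $\lambda>0$, let $m(\lambda)$ be the greatest length of a chain with $\Gamma(c_{i-1},c_i)\ge\lambda$ for all $i$. Define $m^-(\lambda)$ in the same way with strict inequalities.

By weak* compactness, the maximum is attained and $\Gamma$ is upper semicontinuous. It is also homogeneous of degree one and nondecreasing in $c'$.

**Lemma 1.** In the planar case, $\Gamma(c,c')=c'-c$. In the spatial case,
$$
\sqrt{c'^2-c^2}\le\Gamma(c,c')\le\tfrac2{\sqrt3}\sqrt{c'^2-c^2}, \tag{3}
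$$
and both $m(\lambda)$ and $m^-(\lambda)$ are asymptotic to $\frac43(A_P^2-A_E^2)/\lambda^2$ as $\lambda\to0$.

*Proof.* For real $W$ we have $\Theta_W\le c'$ and $2\int W-\Theta_W=\int2tW\le c'$. Hence $|\Theta_W-c|\le c'-c$, with equality for $W=c'$.

For complex $W$, the constant $c+\mathrm i\sqrt{c'^2-c^2}$ gives the lower bound in (3). The upper bound follows from $\int|W-c|^2\le c'^2-c^2$ and the Cauchy–Schwarz inequality.

Now let $c'-c\to0$, with $c$ bounded away from zero. Take $W=\sqrt{c'^2-X^2}+\mathrm iX$ with $X=\alpha(1-t)$. The constraint holds with equality for some $\alpha^2=(3+o(1))(c'^2-c^2)$, and $\operatorname{Im}\Theta_W=2\alpha/3$. Thus the upper bound in (3) is asymptotically exact. Summing $c_i^2-c_{i-1}^2$ along chains proves the last claim. ∎

## III. Design of the Cooperative Guidance Law

**Theorem 1.** Fix the parameters in (1) and the initial states of the evader and the defender. There are $R_0,r_0>0$ such that the following holds whenever
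$$0<R\le R_0,\qquad |P(0)-E(0)|\ge r_0,\qquad H\ge\frac{|P(0)-E(0)|}{v_P-v_E}.$$
Let $g_*=g$ in the planar case and $g_*=1$ in the spatial case. There are $C_1,C_2>0$ such that, for $0<\ell\le1/2$,
$$
C_1\Big(\log\frac1\ell\Big)^{-m(2A_D/g_*)}\le p(\ell)\le C_2\Big(\log\frac1\ell\Big)^{-m^-(2A_D/g)}. \tag{4}
$$
For each $\ell$, a single randomized pursuer law enforces the upper bound against every team strategy.

**Corollary 1.** Under the assumptions of Theorem 1, the following statements hold.

(i) In the plane, let $\chi=g(A_P-A_E)/(2A_D)$. If $\chi$ is not an integer, then $p(\ell)\asymp(\log1/\ell)^{-\lfloor\chi\rfloor}$.

(ii) In space, for all but countably many $A_D$, we have $p(\ell)\asymp(\log1/\ell)^{-m(2A_D)}$ if $v_D/v_P$ is small enough in terms of the acceleration bounds. Moreover, $m(2A_D)\sim(A_P^2-A_E^2)/(3A_D^2)$ as $A_D\to0$.

*Proof.* In the plane, Lemma 1 shows that the exponents in (4) are $\lfloor\chi\rfloor$ and $\lceil\chi\rceil-1$. In space, the monotone integer-valued function $m$ is locally constant outside a countable set. If it is constant near $2A_D$, then $m^-(2A_D/g)=m(2A_D)$ for $g$ near one. ∎

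This section proves the lower bound in (4), and Section IV proves the upper bound.

### A. The Evader's Strategy

The evader's task is to force a sustained turn. The following lemma is a quantitative version of the acceleration requirement in Cockayne's capture theorem [12].

**Lemma 2.** Let $A'<A_E$. There are $R_0,\sigma,t_b>0$ and a deterministic evader law with the following property. Suppose that $R\le R_0$, that the initial range is large, and that $t_f$ is the first time with $|P-E|\le R$. Then $[t_f-t_b,t_f]$ contains an interval $J$ of length $\sigma^2$ with $|\langle\ddot P\rangle_J|\ge A'$.

*Proof.* We may assume $A'>0$. Put $r=E-P$ and $V_\pm=v_P\pm v_E$. Fix an integer $k>8V_+/V_-$, and use a grid of small step $\sigma$. At each grid time not inside a dodge, the evader acts as follows.

- If $|r|>2V_+\sigma$, it turns toward the sampled direction of $\dot P$ at full rate for one step, stopping if it reaches that direction.
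- Otherwise it starts a *dodge*. It picks a unit vector $n\perp\dot r$ with $n\cdot r\ge0$ and maximizes $n\cdot\ddot E$ for $k$ steps.

In any time $\Delta\le\tau_1:=V_-/(2A_P)$, the vector $r$ moves by at least $V_-\Delta/2$. Hence dodges start at least $\tau_1$ apart. Also, $|r|>V_+\sigma$ outside dodges and at the start of each one.

Suppose that $J$ does not exist. Then on $[t_f-t_b,t_f]$,
$$|\dot P(t')-\dot P(t)|\le A'|t'-t|+A_P\sigma^2. \tag{5}$$
For small $\sigma$, the pursuer therefore turns by at most $A_E\sigma/v_P$ per step.

Let $\phi$ be the angle between the two velocities, and let $\nu=A_E(1/v_E-1/v_P)>0$. In a turning step, $\phi$ either drops by at least $\nu\sigma$ or ends at a value at most $A_E\sigma/v_P$. There are $O(1)$ dodges per unit time, and each lasts $O(\sigma)$ and raises $\phi$ by $O(\sigma)$. With $t_b=2\pi/\nu+1$, the second alternative must occur before $t_f$, and $\phi=O(\sigma)$ from then on.

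Take $R_0=(A_E-A')\sigma^2/20\le V_+\sigma/2$. Then $t_f$ falls inside a dodge, at a time $\Delta\in[\sigma/2,k\sigma]$ after its start. Since $\phi=O(\sigma)$, we have $n\cdot\ddot E=A_E-O(\sigma)$ during this dodge. By (5),
$$n\cdot r(t_f)\ge\tfrac12(A_E-A')\Delta^2-O(\sigma^3)>R_0,$$
which is a contradiction. ∎

### B. Choice of the Interception Time

We first study the lateral motion in normalized units. Put $\mu=A_D/(g_*A_P)$, $c_*=A_E/A_P$ and $m=m(2A_D/g_*)$.

For $\delta>0$, call $(c,c')\in[0,1]^2$ a *rise* if $c\le c'+\delta$ and $\Gamma(c,c'+\delta)\ge2\mu-13\sqrt\delta$. Fix a small $\delta$, with $1/\delta$ an integer, such that:

- every rise has $c'\ge c+\delta$;
- there is no sequence of $m+1$ rises $(c_i,c_i')$ with $c_1\ge c_*-\delta$ and $c_{i+1}\ge c_i'$.

The first requirement can be met by Lemma 1. If the second failed along a sequence $\delta\to0$, compactness and upper semicontinuity would give, after scaling by $A_P$, a chain that is too long for Definition 1. Set
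$$\lambda=2\mu-8\delta>0,\quad M=17/\delta,\quad \varepsilon=\frac{\delta}{12(M+1)},\quad\kappa=\frac{\varepsilon\delta}7,\quad C_0=\frac8{\varepsilon\delta^2}.$$

Consider $y:[0,1]\to\mathbb K$, with $F=\dot y$ and $w=\ddot y$, such that
$$|y(0)|\le 1,\quad |F(0)|\le1,\quad|w|\le1,\quad|\langle w\rangle_{[1/2,1]}|\ge c_*-\delta. \tag{6}$$
Extend $w$ by zero outside $[0,1]$.

**Definition 2.** Let $s=T-a>0$. The pair $(a,T)$ is a *surprise at $T$ of scale $s$* if, for some slope $b\in\mathbb K$,
$$|F(t)-F(a)-b(t-a)|\le\kappa s\ \text{ on }[a-2Ms,a],\qquad|\Theta_w(a,T)-b|\ge\lambda+\delta.$$
It is a *weak surprise* if this holds with $M$ in place of $2M$ and $\lambda$ in place of $\lambda+\delta$.

Thus a surprise is a large change of acceleration that comes without warning. By (2), if $(a,T')$ is a surprise and $0\le T-T'\le\delta(T'-a)/4$, then $(a,T)$ is a weak surprise.

**Lemma 3.** There is $\eta_0>0$, depending only on $\delta$, such that every $y$ satisfying (6) has a set $G\subset[1/2,1]$ of measure at least $\eta_0$ with the following property. For each $T\in G$, the scales $s\le\varepsilon/2$ of the surprises at $T$ are covered by at most $m$ intervals of the form $[\sigma,C_0\sigma]$.

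*Proof.* Call $|\langle w\rangle_I|$ the *level* of an interval $I$. We describe one step of a recursion that starts from $I=[1/2,1]$. Multiplying $w$ by a unit scalar, we may assume that $\langle w\rangle_I=c\ge0$.

The function $\operatorname{Re}F(t)-(c-\delta)t$ has slope at most 3 and increases by $\delta|I|$ over $I$. It therefore equals its running maximum on a set of measure at least $\delta|I|/3$. Removing the initial part of $I$ of length $\delta|I|/6$ leaves a set $\mathcal R$, of measure at least $\delta|I|/6$, with
$$\operatorname{Re}\langle w\rangle_{[T-\sigma,T]}\ge c-\delta\qquad(T\in\mathcal R,\ 0<\sigma\le\delta|I|/6). \tag{7}$$

If at least half of $\mathcal R$ consists of times with no weak surprise of scale at most $2\varepsilon|I|$, put those times in $G$ and stop this branch.

Otherwise, consider each $T\in\mathcal R$ that has such a weak surprise. Take the one, $(a,T)$, of largest scale $s\le2\varepsilon|I|$, and let $b$ be its slope. The defining conditions are closed, so a largest scale exists and the sets involved are Borel. Applying (7) with $\sigma=(M+1)s$ gives
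$$(M+1)(c-\delta)\le1+\kappa+M\operatorname{Re}b,$$
so $\operatorname{Re}b\ge c-2\delta$. We assign to $T$ a child interval $J\subset[T-2s,T]$.

*Case A: $|b|\ge c+\delta$.* Take $J=[a-s,a]$. Its level is at least $|b|-\kappa\ge c+\delta/2$.

*Case B: $|b|<c+\delta$.* Then $|b-c|^2\le6c\delta+\delta^2\le9\delta$. Divide $[a,T]$ into $1/\delta$ equal pieces, and let $J$ be a piece of the highest level, $c'$. Replace $w$ on each piece by its mean plus $\delta$, and rescale time to $[0,1]$. The resulting function $W$ has $|W|\le c'+\delta$, and $\operatorname{Re}\int W\ge c$ by (7). The replacement changes $\Theta$ by at most $2\delta$, so
$$|\Theta_W(0,1)-c|\ge\lambda-3\sqrt\delta-2\delta\ge2\mu-13\sqrt\delta.$$
Hence $(c,c')$ is a rise.

Now let $(a',T')$ be a surprise with $T'\in J$ and scale $s'\in(\varepsilon|J|,\varepsilon|I|]$. If $s'\ge8s/\delta$, then $(a',T)$ is a weak surprise with scale in $(s,2\varepsilon|I|]$, contrary to the choice of $s$. So $s'<8s/\delta$. In Case B, it follows that $s'\in[\varepsilon\delta s,C_0\varepsilon\delta s]$.

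In Case A, no such surprise exists. Indeed, $[a'-s',T']\subset[a-Ms,a]$, and there $F$ is within $\kappa s\le\kappa s'/\varepsilon$ of an affine function of slope $b$. Thus $|\Theta_w(a',T')-b|\le4\kappa/\varepsilon$, while the slope $b'$ of the surprise satisfies $|b'-b|\le\kappa+2\kappa/\varepsilon$. Together these give $|\Theta_w(a',T')-b'|\le\delta$, a contradiction.

By the Vitali covering lemma, a countable disjoint family of the intervals $[T-2s,T]$ has total length at least $\delta|I|/60$. Their children are disjoint and have total length at least $\delta^2|I|/120$. Continue the recursion in these children.

Each generation raises the level by at least $\delta/2$, so the depth is at most $2/\delta$. Hence $|G|\ge\eta_0:=\frac12(\delta^2/120)^{1+2/\delta}$. By the choice of $\delta$, a branch meets Case B at most $m$ times, and each occurrence contributes one interval of scales. ∎

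### C. The Defender's Strategy

The defender must guess the scale of each surprise among $O(\log1/\ell)$ candidates. Everything else can be detected in time or guessed from a bounded list.

**Lemma 4.** There is $C$ such that, for $0<\ell\le1/2$, there is a list of at most $C\log^m(1/\ell)$ nonanticipative laws with the following properties.

(i) Given $T\in[1/2,1]$ and the observed $y$, each law produces a path $z$ with $\dot z(0)=0$ and $|\ddot z|\le\mu-\delta$. The value $z(0)$ depends only on the law, and $|z(0)|\le C$.

(ii) For every $y$ satisfying (6), the times $T$ at which some law gives $|z(T)-y(T)|\le\ell$ have measure at least $\eta_0/2$.

*Proof.* We choose $\omega>0$ small, then an integer $L$ large, and then $\gamma>0$ small. None of them depends on $y$, $T$ or $\ell$.

*Step 1: sampling.* Put $\rho=1-\omega$, $s_k=\rho^k\varepsilon/2$, $t_k=T-s_k$ and $b_k=\langle w\rangle_{[t_{k-1},t_k]}$. At time $t_k$ the defender can form the prediction
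$$Z_k=y(t_k)+s_kF(t_k)+\tfrac12s_k^2b_k.$$
Write $y(T)-Z_k=\frac12s_k^2\Delta_k$ and $Z_{k+1}-Z_k=\frac12s_k^2d_k$. Then
$$\Delta_k=\Theta_w(t_k,T)-b_k=d_k+\rho^2\Delta_{k+1},\qquad|d_k-(b_{k+1}-b_k)|\le\omega^2/2. \tag{8}$$
The last bound holds because the difference equals $2s_k^{-2}\int_{t_k}^{t_{k+1}}(\bar t-t)w\,dt$, where $\bar t$ is the midpoint of the step.

Call step $k$ *active* if $k=0$ or $|b_{k+1}-b_k|>\gamma$. As a function of $T$, the difference $b_{k+1}-b_k$ is the convolution of $w$ with $\rho^{-k}\psi(\rho^{-k}\cdot)$. Here $\psi$ is a fixed, compactly supported step function of mean zero. Since $\hat\psi(\xi)=O(\min\{|\xi|,1/|\xi|\})$, the sum $\sum_k|\hat\psi(\rho^k\xi)|^2$ is bounded. Plancherel's theorem gives
$$\int\sum_k|b_{k+1}-b_k|^2\,dT=O(1).$$
So, for some constant $Q$, all $T\in G$ outside a set of measure $\eta_0/2$ have at most $Q$ active steps. Fix such a $T$.

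*Step 2: clusters.* Join consecutive active steps whose indices differ by at most $L$, including the steps between them. This gives at most $Q$ *clusters*, each with at most $QL$ steps. The first step of a cluster is its *onset*. A cluster with onset $k>0$ is *hard* if $|\Delta_k|\ge\lambda+\delta$, and *soft* otherwise.

The $L$ steps before such an onset are inactive. If $\rho^{-L}\ge2M+1$, then for $t\in[t_k-2Ms_k,t_k]$,
$$|F(t)-F(t_k)-b_k(t-t_k)|\le\big(2ML\gamma+2\omega(2M+1)\big)s_k\le\kappa s_k.$$
The two terms account for the complete steps and for one partial step. A hard onset is therefore a surprise. Taking $\rho^{-L}>C_0$, Lemma 3 shows that at most $m$ clusters are hard.

For steps inside clusters, round $d_j$ to a grid value $\hat d_j$ with error at most $\omega^2$. Elsewhere put $\hat d_j=0$. If $\gamma\le\omega^2/2$, then $|d_j-\hat d_j|\le\omega^2$ for all $j$.

The *shift* of a cluster with onset $k$ is $S=\sum_j\rho^{2(j-k)}\hat d_j$, summed over the cluster. Take $3\rho^{2L}\le\omega^2$. Iterating (8) through the cluster and the next $L$ steps gives
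$$|S-\Delta_k|\le\omega+2\rho^{2L}\le2\omega.$$
Thus $|S|\le3$ for every cluster, and $|S|\le\lambda+2\delta$ for soft clusters.

*Step 3: the list of laws.* The defender stops steering at a step $K=O(\log1/\ell)$, chosen below. A law is specified by:

- the number, order, lengths and types of the clusters, and their values $\hat d_j$;
- a point $z(0)$ of a fixed finite net;
- the onset of each hard cluster, or the statement that it exceeds $K+L$.

The first two items have boundedly many possibilities, so there are $O((K+1)^m)$ laws. All commands are saturated at $\mu-\delta$, which gives (i). We analyze the law whose data are correct.

The defender *registers* the initial cluster at $t_0$, and a hard cluster with onset $k$ at $t_{k-L}$. It registers a soft cluster with onset $k$ at $t_{k+1}$. This is causal, because $k$ is recognized then as the first active step after the preceding cluster. Define
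$$\tilde Z_k=Z_k+\tfrac12\sum_j\hat d_js_j^2,$$
where the sum is over the steps $j\ge k$ of the clusters registered by time $t_k$.

Write $\tilde Z_{k+1}-\tilde Z_k=\frac12s_k^2\tilde d_k$. Then $\tilde d_k$ equals $d_k-\hat d_k$, plus $S$ if $k$ is a soft onset with shift $S$, plus $\rho^{2L+2}S'$ if $k+L+1$ is a hard onset with shift $S'$. Apart from the soft shifts, $\tilde d_k$ thus has modulus at most $2\omega^2$.

*Step 4: feedback.* Let
$$x_k=2\big(\tilde Z_k-z(t_k)-s_k\dot z(t_k)\big)/s_k^2.$$
The defender coasts until $t_0$. Since $\tilde Z_0$ is bounded, the net can be chosen so that $|x_0|\le\delta$ for some $z(0)$.

Let $x^*=-S/2$, where $S$ is the shift of the next unregistered soft cluster. If there is none, let $x^*=0$. On $[t_k,t_{k+1})$ the defender applies
$$\ddot z=x_k+\frac\delta{2\mu}(x_k-x^*). \tag{9}$$
With $\alpha=(\rho^{-2}-1)\delta/(2\mu)\ge\omega\delta/\mu$, this gives
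$$x_{k+1}=(1-\alpha)x_k+\alpha x^*+\tilde d_k/\rho^2.$$

We claim that $|x_k|\le\lambda/2+2\delta$ throughout. For small $\omega$ we have $\alpha<1$ and $2\omega^2/\rho^2\le\alpha\delta/4$. Away from soft onsets, $x_{k+1}$ is therefore a convex combination of $x_k$ and a point within $\delta/4$ of $x^*$. Since $|x^*|\le\lambda/2+\delta$, the claim is preserved.

Before a soft onset, $x^*$ has been constant for at least $L$ steps. For large $L$, it follows that $x_{k+1}$ is within $\delta/2$ of $x^*+S/\rho^2$, and hence within $\delta$ of $S/2$. This proves the claim. The bias $x^*$ lets the defender absorb a shift almost twice as large as its acceleration bound.

The command (9) now has modulus at most $\lambda/2+3\delta=\mu-\delta$, so saturation never acts. After $t_K$ the defender coasts. Each of $y(T)-Z_K$, $Z_K-\tilde Z_K$ and $\tilde Z_K-z(T)$ is $O(s_K^2)$. A suitable $K=O(\log1/\ell)$ gives (ii). ∎

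*Proof of the lower bound in Theorem 1.* Take $v'=0$ in the spatial case, and $v'$ slightly below $v_D$ in the planar case. Put $g'=\sqrt{1-v'^2/v_P^2}$. We can choose $v'$, $A'<A_E$ and $B>g'A_P$ so that
$$(\mu-\delta)B<A_D,\qquad g'A'/B>c_*-\delta. \tag{10}$$

The evader follows Lemma 2. Given the pursuer's seed, the paths $P$ and $E$ are then fixed, and they do not depend on the defender's random choices. We may assume that $t_f\le H$.

Let $h>0$ be a small constant. Subdividing the interval of Lemma 2 gives a multiple $t_0$ of $h/2$ with
$$[t_0,t_0+2h]\subset[t_f-t_b,t_f],\qquad|\langle\ddot P\rangle_{[t_0+h/2,\,t_0+h]}|\ge A'-O(h).$$
From fixed finite sets, the defender guesses $t_0$, a point $P_0$ within $h^3$ of $P(t_0)$, and a velocity $V_0$ of norm $v_P$ within $h^2$ of $\dot P(t_0)$. It also draws $T$ uniformly from $[1/2,1]$ and a law uniformly from the list in Lemma 4.

Choose $V_1$ with $|V_1|=v'$ and $V_1\perp V_0-V_1$. Write $V_0-V_1=Ve$ with $|e|=1$, and let $\Pi$ be the projection onto $e^\perp\cong\mathbb K$. Then $\Pi$ multiplies the length of every vector normal to $V_0$ by $g'$. Define $x(t)\in\mathbb R$ and $y(x)\in e^\perp$ by
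$$P(t)=P_0+(t-t_0)V_1+hV\big(x(t)+h\big)e+Bh^2y(x(t)).$$
If the guesses are correct, then on $[t_0,t_0+2h]$,
$$x(t_0)=-h+O(h^2),\qquad h\dot x=1+O(h),\qquad h\ddot x=O(1).$$
So $x$ increases through $[0,1]$ and $y$ is well defined. Differentiation gives $y(0),y'(0)=O(h)$, $y'=O(1)$ and $y''=\Pi\ddot P/B+O(h)$. By the choice of $B$ and (10), $y$ satisfies (6).

From $t_0$ until $x=T$, the defender flies
$$D(t)=P_0+(t-t_0)V_1+hV(T+h)e+Bh^2z(x(t)),$$
where $z$ is constant for $x\le0$. It coasts afterward. It also coasts if the state observed at $t_0$ contradicts its guess. This rule is nonanticipative, and
$$|\dot D|\le v'+O(h)\le v_D,\qquad|\ddot D|\le(\mu-\delta)B+O(h)\le A_D.$$

The required state at $t_0$ is reachable. Its position is within $v_Et_0+O(1)$ of $D(0)$, since the pursuer is then within a bounded distance of the evader. Braking, flying to a run-up point, stopping, and accelerating to $V_1$ take time at most $v_Et_0/v_D+O(1)$. This is less than $t_0$ when $r_0$ is large, and the spare time is spent at rest.

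At $x=T$, which occurs before $t_f$, the separation is $Bh^2|y(T)-z(T)|$. We may assume $Bh^2\le1$. Lemma 4 then gives success with probability at least a constant times $\log^{-m}(1/\ell)$. ∎

## IV. Limits of Cooperative Guidance

We now construct the pursuer's law. Let $m=m^-(2A_D/g)$, and assume $m\ge1$, since otherwise there is nothing to prove. Fix a chain with
$$\Gamma_i:=\Gamma(c_{i-1},c_i)>2A_D/g,\qquad 1\le i\le m.$$
Mixing a maximizer for $\Gamma_1$ with the constant $c_1$ shows that $c_0$ can be raised slightly. We therefore assume $c_0>A_E$.

Write $\ddot P=\mathcal N(t)w(t)$, where the isometry $\mathcal N(t):\mathbb K\to\dot P(t)^\perp$ is given by a parallel-transported normal frame. The full orthonormal frame obeys $\dot U=U\Lambda(w)$, where $\Lambda(w)$ is skew-symmetric and linear in the command $w$.

**Lemma 5.** There are an initial heading, a nonanticipative command $w^*$ with $|w^*|\le A_E$, and $\varepsilon_0>0$ with the following properties.

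(i) If $|w|\le A_P$ and $|\int_0^t(w-w^*)|\le\varepsilon_0$ on $[0,H]$, then $w$ brings the pursuer within $R$ of the evader by time $H$.

(ii) There is a nonanticipative, uniformly Lipschitz command $w_0$ with $|\int_0^t(w_0-w^*)|\le\varepsilon_0/2$ on $[0,H]$. It satisfies $|w_0|\le c_0$, with equality in the spatial case.

*Proof.* Let $e_0$ be the initial direction from the pursuer to the evader, and split vectors along and across $e_0$. Let $w^*$ be the command of parallel navigation,
$$\dot P^*=\dot E_\perp+\big(v_P^2-|\dot E_\perp|^2\big)^{1/2}e_0.$$
The range closes at rate at least $v_P-v_E$, so $P^*$ meets $E$ by time $H$. The identity $\dot E_\perp\cdot\ddot E_\perp=-\dot E_\parallel\ddot E_\parallel$ gives $|\ddot P^*|\le|\ddot E|$.

The two frames satisfy $\frac d{dt}(UU^{*\top})=U\Lambda(w-w^*)U^{*\top}$. Both are Lipschitz, so integration by parts gives $U-U^*=O(\varepsilon_0)$ on $[0,H]$. This proves (i).

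Let $\bar w$ be the mean of $w^*$ over the preceding time $\Delta$, with $w^*=0$ at negative times. In the plane, take $w_0=\bar w$. In space, take
$$w_0=c_0\frac{\zeta+q}{1+\overline q\,\zeta},\qquad q=\bar w/c_0,\qquad\zeta=e^{\mathrm it/\Delta^2}.$$
For fixed $q$, the fraction has modulus one and mean $q$ over a period. During one period, $q$ changes by $O(\Delta)$. In both cases $\int_0^t(w_0-w^*)=O(\Delta)$, so a small fixed $\Delta$ proves (ii). ∎

Define $\psi_i(\phi)=(c_i-c_{i-1})\phi$ in the planar case and $\psi_i(\phi)=c_ie^{\mathrm i\phi}-c_{i-1}$ in the spatial case.

**Lemma 6.** There is a bounded monotone function $\varphi_i$ on $[0,1]$ such that the two profiles $\xi^\pm=\psi_i(\pm\varphi_i)$ have opposite integrals and satisfy $|\Theta_{\xi^\pm}(0,T)|\ge\Gamma_i$ for all $0<T\le1$.

*Proof.* In the plane, take $\varphi_i=1$. In space, let $W$ attain $\Gamma_i$, and let $f$ be the unit direction of $\Theta_W(0,1)-c_{i-1}$. Then $W$ maximizes the linear functional $\operatorname{Re}(\bar f\,\Theta_W(0,1))$ under the same constraints. The integral constraint is strictly feasible, so there is a multiplier $\nu\ge0$ with
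$$W(t)=c_ie^{\mathrm i\varphi_i(t)},\qquad\varphi_i(t)=\arg\big(2(1-t)f+\nu\big)\quad\text{a.e.}$$

We claim that $\operatorname{Re}\int W=c_{i-1}$. If $\nu>0$, this is complementary slackness. If $\nu=0$, then $W$ is constant, and the claim follows from the lower bound in (3) and $c_{i-1}>0$. So the conjugate profiles $\xi^\pm$ have opposite integrals.

Finally, $\operatorname{Re}(\bar fW)$ is nonincreasing, and $\Theta_W(0,T)=\int_0^12(1-t)W(Tt)\,dt$. Hence $\operatorname{Re}\big(\bar f(\Theta_W(0,T)-c_{i-1})\big)\ge\Gamma_i$ for all $T\le1$. ∎

The durations of the maneuvers will have tail $1/j$. For such tails, the age of the current block is spread roughly uniformly over logarithmic scales [13]. We need only the following elementary estimates.

**Lemma 7.** Let $N\ge2$. Consider a renewal process with integer block lengths $X\in[1,N]$ and $\Pr(X\ge j)=1/j$ for $j\le N$. Let $\pi_n$ be the probability of a renewal at $n$, given one at $0$. Then
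$$\sum_{j=0}^n\pi_j\le2(n+1)\pi_n\quad(1\le n<N),\qquad\pi_n\le\frac5{\log N}\quad(N\le n\le2N).$$

*Proof.* Let $u_n$ be the renewal probabilities without truncation at $N$, so that $\pi_n=u_n$ for $n<N$. Their generating function is
$$\frac z{(1-z)\log\frac1{1-z}}=\int_0^1(1-z)^{\beta-1}d\beta.$$
Comparing coefficients gives
$$u_n=\int_0^1\prod_{j=1}^n\Big(1-\frac\beta j\Big)d\beta,\qquad\sum_{j<n}u_j=n\int_0^1\prod_{j=2}^n\Big(1-\frac\beta j\Big)d\beta.$$
Thus $u_n$ decreases and $u_n\le1/\log n$. Chebyshev's integral inequality gives $\sum_{j<n}u_j\le2nu_n$, which proves the first claim.

For $N\le n\le2N$, either all blocks before $n$ are shorter than $N$, or there is a first block of length $N$. Hence $\pi_n\le u_n+N^{-1}\sum_{j\le N}u_j\le5u_N$. ∎

*Proof of the upper bound in Theorem 1.* It suffices to consider small $\ell$. All error terms below are uniform over team strategies.

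*Step 1: the attack.* Put $N=\lfloor\ell^{-1/(9m)}\rfloor$ and $h_i=N^{-4i}$, so that $\ell=o(h_m^2)$. The pursuer draws $m$ independent *layers*. Layer $i$ divides time into blocks of independent lengths $h_iX$, with $X$ as in Lemma 7, and gives each block an independent fair sign. On each block, let $\phi_i$ be $\varphi_i$ stretched to that block and multiplied by its sign. Put $\xi_i=\psi_i(\phi_i)$.

Let $\tilde\phi_i$ be the mean of $\phi_i$ over the preceding time $h_i/N$, with $\phi_i=0$ at negative times. Define
$$w_i=w_{i-1}+\beta_i\psi_i(\tilde\phi_i),$$
where $\beta_i=1$ in the plane and $\beta_i=w_{i-1}/c_{i-1}$ in space. By induction, $|w_i|\le c_i$, with equality in space, and $|\beta_i|=1$. The pursuer applies the admissible command $w=w_m$.

The functions $w_{i-1}$ and $\beta_i$ have Lipschitz constants $O(N/h_{i-1})$. On an interval $J$ with $|J|\ge h_i/2$, the variation of $\phi_i$ is $O(|J|/h_i)$. Hence $\int_J|\psi_i(\tilde\phi_i)-\xi_i|=O(|J|/N)$.

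*Step 2: the attack reaches the evader.* For each $i$, cover $[0,H+1]$ by cells of length $N^2h_i=h_{i-1}/N^2$. Blocks have length at most $Nh_i$, and the integral of $\xi_i$ over a block is odd in its sign. Condition on the lengths and apply Hoeffding's inequality. The mean of $\xi_i$ over a given cell is then $O(N^{-1/4})$, except with probability $O(e^{-\sqrt N/2})$.

There are polynomially many cells, and $\beta_i$ varies by $O(1/N)$ on each. So, on an event $\Omega$ of probability $1-O(1/N)$,
$$\Big|\int_J(w_i-w_{i-1})\Big|=O\big(N^{-1/4}|J|+h_{i-1}/N^2\big) \tag{11}$$
for all $i$ and all intervals $J\subset[0,H+1]$. By Lemma 5, the team can succeed on $\Omega$ only by interception.

*Step 3: a necessary condition for interception.* Put $r=P-D$, $s=|r|/|\dot r|$ and $\tau=(v_P-v_D)/(A_P+A_D)$. Suppose that $\Omega$ holds and $|r(T)|\le\ell$ for some $T\le H$. Since the initial range is large, some multiple $t^0\ge0$ of $\tau/2$ has $\tau/2\le T-t^0\le\tau$. There are $O(1)$ possible values of $t^0$, so by a union bound we may fix one.

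For $t\in[t^0,T)$ and $\sigma=T-t$, Taylor's formula gives
$$|r(t)|\ge\tfrac12(v_P-v_D)\sigma-\ell,\qquad s(t)=\sigma+O(\sigma^2+\ell). \tag{12}$$
Let $t_i$ be the first time after $t^0$ with $s\le2Nh_i$, and put $T_i=t_i+2Nh_i$. By (12), $T-t_i=O(Nh_i)$ and
$$|T-T_i|=O(N^2h_i^2+\ell)=o(h_i).$$
Thus, at time $t_i$, the interception time is already fixed to within the resolution of layer $i$.

Let $\Pi(t)$ be the projection onto $\dot r(t)^\perp$. The angle between $\dot P$ and $\dot r$ has sine at most $v_D/v_P$, so $\Pi\mathcal N$ has an inverse of norm at most $1/g$. Define
$$\theta(t)=-2s(t)^{-2}(\Pi\mathcal N)^{-1}\Pi r(t),$$
which is determined by the paths up to time $t$. Since $\Pi\dot r(t)=0$ and $\mathcal N$ is Lipschitz, (2) gives
$$\Pi r(T)=\Pi r(t)+\tfrac12\sigma^2\big(\Pi\mathcal N\,\Theta_w(t,T)-\Pi\Theta_{\ddot D}(t,T)+O(\sigma)\big).$$
For $t\in[t_i,T_i-h_i]$, this and (12) imply $|\Theta_w(t,T)-\theta(t)|\le A_D/g+o(1)$.

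On $[t,T]$, the functions $w_{i-1}$ and $\beta_i$ vary by $o(1)$. By (11), the finer layers contribute $o(1)$ to $\Theta_w(t,T)$. By (2), replacing $T$ with $T_i$ also costs $o(1)$. Consequently, for a constant $\eta>0$ and all $t\in[t_i,T_i-h_i]$,
$$\big|\theta(t)-w_{i-1}(t)-\beta_i(t)\Theta_{\xi_i}(t,T_i)\big|\le\Gamma_i/2-\eta. \tag{13}$$

Put $n_i=\lfloor T_i/h_i\rfloor$. A *commitment* is a renewal of layer $i$ at a time $t=(n_i-n)h_i$, with $1\le n<N$, at which $|\theta(t)-w_{i-1}(t)|\ge\Gamma_i/2$. Let $\mathcal S_i$ be the event that $t_i$ is finite, that $t_i\ge T_j-h_j$ for all $j<i$, and that one of the following occurs:

(a) layer $i$ renews at $n_ih_i$;

(b) there is a commitment, and the first one, $t$, has $|\Theta_{\xi_i}(t,T_i)|\ge\eta$.

These events are defined without reference to $T$ or $\Omega$. Interception on $\Omega$ implies all of them. The conditions on $t_i$ follow from the estimates above. If (a) fails, the block containing $T_i$ starts at some $(n_i-n)h_i$ with $1\le n<N$. By Lemma 6 and (13), that start is a commitment. Applying (13) at the first commitment gives (b).

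*Step 4: each layer costs a logarithm.* Condition on the team's seed, on all other layers, and on the blocks of layer $i$ that start before $t_i$. This determines $T_i$ and the paths up to $t_i$. When $t_i\ge T_j-h_j$ for all $j<i$, it also determines $\mathcal S_1,\dots,\mathcal S_{i-1}$.

The remaining blocks are independent of this information. The first of them starts between $Nh_i$ and $2Nh_i$ before $n_ih_i$. By Lemma 7, (a) has conditional probability at most $5/\log N$.

Next, condition further on the blocks before the first commitment $t=(n_i-n)h_i$. Let
$$\Sigma=n^{-2}\sum\min(X,n+1)^2,$$
summed over the blocks that start in $[t,T_i]$. Since $\mathbb E\min(X,k)^2\le2k$, Lemma 7 gives $\mathbb E\Sigma\le16\pi_n$.

Split each block's contribution to $\Theta_{\xi_i}(t,T_i)$ into parts that are odd and even in its sign. Given the lengths, the sum of the odd parts has second moment $O(\Sigma)$. The even profile integrates to zero over a complete block, and the weight in $\Theta$ is linear and vanishes at $T_i$. So the sum of the even parts, including that of the last incomplete block, is $O(\Sigma)$.

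By Markov's inequality, (b) has conditional probability $O(\pi_n)$. But $\pi_n$ is exactly the conditional probability of (a) at this commitment. Averaging over the first commitment shows that (b) is at most a constant times as likely as (a). Therefore
$$\Pr(\mathcal S_1\cap\dots\cap\mathcal S_i)\le\frac C{\log N}\Pr(\mathcal S_1\cap\dots\cap\mathcal S_{i-1}).$$
The success probability is thus $O(1/N)+O(\log^{-m}N)$, which is $O(\log^{-m}(1/\ell))$. ∎

**Corollary 2.** Under the assumptions of Theorem 1, suppose that both exponents in (4) equal $m$, and fix $p_0\in(0,1)$. The least number of identical unsensed defenders that guarantees success with probability $p_0$ has order $\log^m(1/\ell)$, whether or not they coordinate.

*Proof.* Independent copies of the strategy of Section III succeed independently once the pursuer's seed is fixed. This gives sufficiency. For necessity, apply the preceding bound to each defender and use a union bound. ∎

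Secrecy of the interception time is essential for these rates.

**Theorem 2.** In the setting of Theorem 1, let $A_D<A_P$. Suppose that only an interception at a prescribed instant $T_0$, known to the pursuer, counts. Then the guaranteed success probability is $O(\ell^\alpha)$ for some $\alpha>0$.

*Proof.* Fix a small $\sigma_0$, and put $\sigma_k=\sigma_0^{k+1}$. We may assume $T_0\ge\sigma_0$, because the initial range is large. The pursuer applies $w^*$, except that on each interval $[T_0-\sigma_k,T_0-\sigma_{k+1})$ it applies $\pm A_P$ with a fresh fair sign. By Lemma 5, it reaches the evader.

Evaluate $r=P-D$, $\dot r$ and $n=\mathcal N(t)1$ at $t=T_0-\sigma_k$. By (2), interception at $T_0$ requires
$$\big|2\sigma_k^{-2}\,n\cdot(r+\sigma_k\dot r)\pm A_P\big|\le A_D+O(\sigma_0+\ell/\sigma_k^2).$$
For small $\ell$ and $\sigma_k\ge\ell^{1/3}$, the right side is less than $A_P$. At most one sign then satisfies the inequality, and that sign is determined by the past. Each of these indices $k$ halves the probability, and their number has order $\log(1/\ell)$. ∎

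## V. Numerical Examples

We evaluate the formulas for the pursuer and evader of [3], which have $v_P=375$ m/s, $v_E=100$ m/s, $A_P=40$ and $A_E=5$. Accelerations are in units of standard gravity. We take $v_D=105$ m/s, so that $g=0.96$. The table lists the power of $1/\log(1/\ell)$ under the assumptions of Theorem 1. The spatial entries follow from (3), and no simulation is involved.

| $A_D$ | $\chi$ | Planar exponent | Spatial exponent |
|---|---|---|---|
| 18 | 0.93 | 0 | 1 |
| 13.4 | 1.25 | 1 | 2 |
| 7 | 2.40 | 2 | between 7 and 10 |
| 5 | 3.36 | 3 | between 14 and 21 |

The evader's cooperation can change the order of the result. If it flies straight, we set $A_E=0$. The first row then has $\chi=1.07$, and its planar exponent increases by one.

## VI. Conclusions

Against a pursuer that cannot sense it, a defender with any positive acceleration loses at most a power of a logarithm as its kill radius shrinks, under the assumptions of Theorem 1. The power grows linearly in $1/A_D$ in the plane and quadratically in space. The guarantee comes from an evader that forces a sustained turn and a defender that randomizes its interception time.

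The results are asymptotic. The constant in the lower bound is extremely small, and the construction relies on exact measurements and instantaneous control, so it establishes what is achievable rather than a flight algorithm. The exact order remains open at critical parameter values, and in space when the two exponents in (4) differ.
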